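\documentclass[11pt]{article}

\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\def\Z{\mathbb{Z}}
\def\sh{\overline}
\def\OPT{\mathrm{OPT}}

\begin{document}

\title{\bf Shifted Combinatorial Optimization in One Greedy Pass}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In {\em shifted combinatorial optimization} one chooses $n$ feasible sets, and each ground
element pays a profit that depends arbitrarily on how many of them contain it.
Kouteck\'y, Levin, Meesum and Onn proved that over any independence system with a linear
optimization oracle, this problem has a logarithmic approximation. We give a short, elementary
proof of their theorem, using a single greedy pass in which step $k$ prices its set
as if it were to be used about $n/k$ times. The proof also improves the ratio,
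to $1/(2\lceil\log_2 n\rceil+2)$.

\vskip.2cm
\noindent{\bf Keywords:} combinatorial optimization, independence system,
approximation algorithms, greedy algorithm, linear optimization oracle.
\end{abstract}

\section{Introduction}

We identify vectors in $\{0,1\}^d$ with subsets of $[d]:=\{1,\dots,d\}$. For
$S\subseteq\{0,1\}^d$, write $S^n$ for the set of $d\times n$ matrices $x$ whose columns
$x^1,\dots,x^n$ all lie in $S$. Sorting every row of $x$ into nonincreasing order gives its
{\em shift} $\sh x$. Juxtaposition of two vectors, or of two matrices, denotes their standard
inner product. This article concerns the following problem.

\vskip.2cm\noindent{\bf Shifted Combinatorial Optimization (SCO).}
For $S\subseteq\{0,1\}^d$ and $c\in\Z^{d\times n}$, find a matrix attaining
$$\OPT\ :=\ \max\{c\sh x\ :\ x\in S^n\}\ .$$

The objective depends only on the {\em congestions} $m(i,x):=\sum_{j=1}^n x_{i,j}$. Indeed,
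\begin{equation}\label{profit}
c\sh x\ =\ \sum_{i=1}^d f_i(m(i,x))\,,\qquad\mbox{where}\quad
f_i(t):=\sum_{j=1}^t c_{i,j}\quad\mbox{for}\ t=0,1,\dots,n\ .
\end{equation}
Throughout, $S$ is an {\em independence system}: it is nonempty and closed under taking subsets.
In particular the zero matrix is feasible, so $\OPT\geq0$. Access to $S$ is through a
{\em linear optimization oracle}, which answers a query $w\in\Z^d$ with a maximizer of $ws$
over $s\in S$.

The first results on SCO were exact algorithms. For {\em shifted} $c$, meaning $c=\sh c$,
totally unimodular systems were treated in \cite{KOS} and matroids in \cite{LO}, and
parameterized algorithms were given in \cite{GHKO}. Approximation was taken up by Kouteck\'y,
Levin, Meesum and Onn \cite{KLMO}. (Their journal article is \cite{KLMO2}; all our comparisons
are with the text of \cite{KLMO}.) For shifted $c$ they obtain the ratio
$\beta=1-(1-\frac1n)^n$. Their main result, \cite[Theorem 4.3]{KLMO}, is a polynomial time
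algorithm for arbitrary $c$ with ratio
\begin{equation}\label{old}
\frac{\beta}{4\lceil\log_2 n\rceil+8}\ ,
\end{equation}
where $\beta$ may be replaced by $1$ when an auxiliary {\em disjoint union problem} over $S$ is
polynomial time solvable. They approximate that auxiliary problem separately at each dyadic
scale, using the guarantee known for maximum coverage. They then compare each answer with a
random sample of the columns of an optimal solution by means of a Chernoff bound, and finally
take a weighted sum of the resulting inequalities.

Our proof treats all scales in one pass. It needs no auxiliary problem, no coverage theorem and
no probability, and it relies on no outside result. Its core is one inequality for each ground
element, namely \eqref{key} below. From \cite{KLMO} we keep the cleaning procedure, the use of
potential profits as weights, and the idea of forming logarithmically many candidates by
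repeating disjoint sets. The charging behind \eqref{key} adapts the classical factor $2$ analysis
of the locally greedy algorithm of Fisher, Nemhauser and Wolsey \cite{FNW}; see also Chekuri
and Kumar \cite{CK} for coverage with an oracle. What we add is to run this greedy pass along the
harmonic multiplicities $n,n,\lfloor n/2\rfloor,\lfloor n/3\rfloor,\dots$\,. Schedules that
give every scale a similar budget are familiar elsewhere, for instance from the universal
restart strategy of \cite{LSZ}.

\vskip.2cm
The next two sections are independent of each other. Section \ref{constant} notes that the
result for shifted $c$, \cite[Theorem 3.4]{KLMO}, also has a direct greedy proof.

\vskip.2cm\noindent{\bf Theorem \ref{constant_ratio}.}
For shifted $c$, the ratio $1-(1-\frac1n)^n$ is achievable with $n$ oracle queries.

\vskip.2cm
Section \ref{logarithmic} proves the main theorem, with a ratio more than twice \eqref{old}
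even when $\beta=1$.

\vskip.2cm\noindent{\bf Theorem \ref{logarithmic_ratio}.}
For arbitrary $c$, the ratio $1/(2\lceil\log_2 n\rceil+2)$ is achievable with $n$ oracle queries.

\vskip.2cm
A few remarks follow in Section \ref{remarks}.

\section{Constant approximation for shifted matrices}\label{constant}

When $c$ is shifted, the standard greedy analysis of \cite{CFN,NWF} applies to SCO itself,
without the lifting to a larger ground set that is used in \cite{KLMO}.

\begin{theorem}\label{constant_ratio}
Let $S\subseteq\{0,1\}^d$ be an independence system with a linear optimization oracle and let
$c\in\Z^{d\times n}$ be shifted. In polynomial time and with $n$ queries, one can find $y\in S^n$ with
$$c\sh y\ \geq\ \left(1-\left(1-\frac1n\right)^n\right)\OPT\ .$$
\end{theorem}

\begin{proof}
Build $y$ one column at a time. At step $k=1,\dots,n$, let $b_i\leq k-1$ be the current
congestion of $i$ and query $w_i:=\max\{c_{i,b_i+1},0\}$. Let $y^k$ be the answer with its
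elements of weight zero deleted. The objective value $V_k$ after step $k$ then satisfies
$V_k=V_{k-1}+wy^k$, with $V_0=0$.

At this step the first $b_i$ entries in row $i$ of $c$ are positive, and the others are at most
$w_i$. Hence $f_i(m)\leq f_i(b_i)+mw_i$ for all $0\leq m\leq n$. Applying this to the congestions
of an optimal solution $o$ and summing over $i$ gives
$$\OPT\ \leq\ V_{k-1}+\sum_{j=1}^n wo^j\ \leq\ V_{k-1}+n(V_k-V_{k-1})\ .$$
So $\OPT-V_k\leq(1-\frac1n)(\OPT-V_{k-1})$ for every $k$, and the bound on $c\sh y=V_n$ follows.
\end{proof}

\section{Logarithmic approximation for arbitrary matrices}\label{logarithmic}

From now on $c\in\Z^{d\times n}$ is arbitrary.

\subsection{Cleaning}

Following \cite{KLMO}, define the {\em potential profit} of element $i$ at congestion $t$ by
$$g_i(t)\ :=\ \max\{f_i(0),f_i(1),\dots,f_i(t)\}\ .$$
The function $g_i$ is nonnegative and nondecreasing, and $g_i\geq f_i$. Potential profits can
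always be collected. Given $x\in S^n$, choose for each $i$ some $q\leq m(i,x)$ with
$f_i(q)=g_i(m(i,x))$, and keep only $q$ of the ones in row $i$. As $S$ is closed under taking
subsets, this {\em cleaning} of $x$ produces a matrix $y\in S^n$, and by \eqref{profit},
\begin{equation}\label{clean}
c\sh y\ =\ \sum_{i=1}^d g_i(m(i,x))\ .
\end{equation}

\subsection{The algorithm}

The algorithm has $n$ steps, numbered $0,1,\dots,n-1$, with {\em multiplicities}
$$t_0:=n\,,\qquad t_k:=\lfloor n/k\rfloor\quad\mbox{for}\ k\geq1\ .$$
Partition the steps into $\lceil\log_2n\rceil+1$ {\em blocks}: step $0$ forms a block by itself,
and for $0\leq\ell<\lceil\log_2n\rceil$ the steps $k$ with $2^\ell\leq k<2^{\ell+1}$ form a block.
The latter block has at most $2^\ell$ steps, each of multiplicity at most $n/2^\ell$.
So in every block the multiplicities sum to at most $n$.

\vskip.2cm\noindent{\bf Greedy pass.}
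For $k=0,1,\dots,n-1$, query the oracle on the vector $w^k$ given by
$$w^k_i\ :=\ \begin{cases}
0 & \mbox{if $i$ lies in one of $s^0,\dots,s^{k-1}$,}\\
g_i(t_k) & \mbox{otherwise.}
\end{cases}$$
Delete from the answer all elements of $s^0,\dots,s^{k-1}$, call the result $s^k$, and
put $a_k:=w^ks^k$.

\vskip.2cm\noindent{\bf Output.}
Choose a block $B$ maximizing $\sum_{k\in B}a_k$. Form $x\in S^n$ from $t_k$ copies of $s^k$ for
each $k\in B$, padded with zero columns. Return the cleaning $y$ of $x$.

\subsection{The analysis}

The sets $s^k$ belong to $S$ and are pairwise disjoint. Only elements of weight zero were
deleted from the oracle's answers, so $w^ks\leq a_k$ for every $s\in S$.

\begin{lemma}\label{half}
We have $\OPT\leq2\sum_{k=0}^{n-1}a_k$.
\end{lemma}

\begin{proof}
Let $o$ be an optimal solution and put $m_i:=m(i,o)$. We claim that for every $i\in[d]$,
\begin{equation}\label{key}
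g_i(m_i)\ \leq\ \sum_{k=0}^{n-1}w^k_is^k_i\ +\ \frac{m_i}{n}\sum_{k=0}^{n-1}w^k_i\ .
\end{equation}
All terms on the right are nonnegative and $g_i(0)=0$, so assume $m_i\geq1$. Consider the steps $k$
with $0\leq k<n/m_i$. There are $\lceil n/m_i\rceil$ of them, and each has $t_k\geq m_i$, hence
$g_i(t_k)\geq g_i(m_i)$. If $i\in s^k$ at one of these steps, then the first term on the right is
at least $w^k_i=g_i(t_k)\geq g_i(m_i)$. If not, then $w^k_i=g_i(t_k)\geq g_i(m_i)$ at all of these
steps, so the second term is at least $g_i(m_i)$. This proves \eqref{key}.

Now sum \eqref{key} over $i$. Since $\sum_i m_iw^k_i=\sum_jw^ko^j$, we obtain
\[
\OPT\ \leq\ \sum_{i=1}^dg_i(m_i)\ \leq\
\sum_{k=0}^{n-1}\Big(w^ks^k+\frac1n\sum_{j=1}^nw^ko^j\Big)\ \leq\ 2\sum_{k=0}^{n-1}a_k\ .\qedhere
\]
\end{proof}

The main theorem follows by averaging over the blocks.

\begin{theorem}\label{logarithmic_ratio}
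Let $S\subseteq\{0,1\}^d$ be an independence system with a linear optimization oracle and let
$c\in\Z^{d\times n}$ be arbitrary. The algorithm above runs in polynomial time, makes $n$ queries,
and returns $y\in S^n$ with
$$c\sh y\ \geq\ \frac{1}{2\lceil\log_2n\rceil+2}\cdot\max\{c\sh z\ :\ z\in S^n\}\ .$$
In particular, it achieves the ratio \eqref{old} for every $\beta\leq1$.
\end{theorem}

\begin{proof}
Since the sets $s^k$ are disjoint, each element of $s^k$ with $k\in B$ has congestion exactly
$t_k$ in $x$, and all other elements have congestion $0$. By \eqref{clean}, the choice of $B$,
and Lemma \ref{half},
$$c\sh y\ =\ \sum_{k\in B}\sum_{i\in s^k}g_i(t_k)\ =\ \sum_{k\in B}a_k
\ \geq\ \frac{1}{\lceil\log_2n\rceil+1}\sum_{k=0}^{n-1}a_k
\ \geq\ \frac{\OPT}{2\lceil\log_2n\rceil+2}\ .$$
Apart from the $n$ queries, tabulating the $g_i$, running the pass, and forming and cleaning $x$
take $O(dn)$ arithmetic operations and comparisons on integers of polynomial length.
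\end{proof}

\section{Remarks}\label{remarks}

The logarithm is lost only when one block is selected. If we keep $t_k$ copies of every $s^k$,
we use $\sum_kt_k\leq n(2+\ln n)$ columns, and no congestion exceeds $n$. By Lemma \ref{half}, after
cleaning these columns earn at least half of the optimum for $n$ columns.

An approximate oracle also suffices. Suppose that on nonnegative weights it returns a member
of $S$ with at least $\alpha$ times the maximum weight, where $0<\alpha\leq1$. Then
$w^ko^j\leq a_k/\alpha$ in the last line of the proof of Lemma \ref{half}, and nothing else changes.
The ratio in Theorem \ref{logarithmic_ratio} becomes
$\alpha/\big((1+\alpha)(\lceil\log_2n\rceil+1)\big)$.

Finally, \cite[Section 5]{KLMO} contains separate analyses for $n=2,3,4$. For those three values
they give better ratios than the general bound proved here.

\end{document}
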